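\documentclass[letterpaper, 11pt]{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm, cite}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\ud}{\mathrm{d}}

\begin{document}

\title{A Short Derivation of the Mutual Information of Memoryless Noncoherent Rayleigh-Fading Channels with Two-Point Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the closed-form expressions of de la Kethulle de Ryhove, Marina, and \O ien for the mutual information of the memoryless noncoherent single-antenna Rayleigh-fading channel when the input magnitude takes two values. Given the input, the posterior odds of the two values follow a power law. As a result, both terms of the conditional entropy of the input reduce to the same integral. The known elementary, cosecant, and hypergeometric expressions are three ways of writing this integral. Each is obtained for all channel parameters for which it is defined, and neither mass point needs to lie at the origin. No tabulated integral or hypergeometric transformation is assumed.
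\end{abstract}

\section{Introduction}

A fading channel is called noncoherent when its fading coefficients are unknown at both ends of the link. The basic example is the memoryless single-antenna Rayleigh-fading channel. Under an average power constraint, Abou-Faycal, Trott, and Shamai~\cite{abou-faycal} proved that its optimal input magnitude takes finitely many values, including zero. Their computations indicate that two values suffice at low signal to noise ratio (SNR).

The mutual information of a two-point input with one point at the origin was evaluated in closed form by de la Kethulle de Ryhove, Marina, and \O ien~\cite{kmo}, who built on earlier work of Marina. Their main result consists of three expressions for a logarithmic integral $J(x)$, together with the resulting expressions for the mutual information. In the hardest case, their proof splits $J(x)$ into six integrals, integrates two logarithmic series term by term, and combines two ${}_3F_2$ series by means of digamma identities. A separate analyticity argument then removes the restrictions on the parameters.

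The shortest derivation known to us is that of Rezki, Haccoun, and Gagnon~\cite[Appendix~I]{rezki}. They write the mutual information as a sum of four integrals. The two difficult ones are evaluated by a substitution, an integration by parts, and a tabulated integral, and the two resulting hypergeometric functions are merged by a contiguous relation. This gives one closed form. It gives neither the elementary nor the exact cosecant expression of~\cite{kmo}; the leading terms of the latter are found in~\cite{rezki} by computer algebra.

In this note we work with the posterior odds of the two mass points. Firstly, this shortens the derivation of~\cite{rezki}: the two terms of the conditional entropy $H(X|Y)$ lead directly to the same integral, so no differential entropy has to be computed and nothing has to be merged. Secondly, all three expressions of~\cite{kmo} follow from that integral. In particular, their hardest case reduces to checking that a derivative vanishes. Thirdly, the lower mass point may be placed anywhere, an extension mentioned but not carried out in~\cite{kmo}.

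The tools are classical. Computing an expectation from a distribution function is a form of the integration by parts used in~\cite{rezki}, and equations (I.55) and (I.57) there amount to two instances of our~(\ref{eq:Kminus}). The identity~(\ref{eq:reflect}), which we prove directly, is a special case of the standard connection formula between hypergeometric functions of $z$ and $1/z$~\cite[15.8.2]{dlmf}. Our contribution is the shorter route to the known formulas.

Sec.~\ref{sec:model} fixes the channel model, and Sec.~\ref{sec:closed} states and proves the closed-form expressions. Sec.~\ref{sec:cap} relates them to capacity, and Sec.~\ref{sec:concl} concludes. The appendix verifies the one differentiation formula that we need.

\section{Channel Model}
\label{sec:model}

The channel maps an input $U \in \mathbb{C}$ to $V = AU + W$. The fading coefficient $A \sim \mathcal{N}_{\mathbb{C}}(0,1)$ and the noise $W \sim \mathcal{N}_{\mathbb{C}}(0,\sigma^2)$, with $\sigma^2>0$, are independent of each other and of $U$, and are drawn afresh at each channel use. Given $U$, the output is circularly symmetric Gaussian with variance $|U|^2+\sigma^2$. Hence $I(U;V) = I(X;Y)$ for the magnitudes $X = |U|$ and $Y = |V|$, and
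\begin{equation}
  f_{Y|X}(y|x) = \frac{2y}{s}\, e^{-y^2/s}, \qquad s \triangleq x^2+\sigma^2, \qquad x,y \geq 0.
\end{equation}
We write $\Pr_x$ and $E_x$ for probability and expectation when $Y$ has this density. Thus $\Pr_x(Y^2 \geq t) = e^{-t/s}$ for $t \geq 0$, and $E_x Y^2 = s$. All logarithms are natural.

\section{Closed-Form Expressions for Inputs with Two Mass Points}
\label{sec:closed}

Throughout this section, $X$ takes the values $0 \leq x_1 < x_2$ with probabilities $a_1, a_2 > 0$, where $a_1+a_2=1$. Put $s_k \triangleq x_k^2+\sigma^2$. The integral studied in~\cite{kmo} is
\begin{equation}
  \label{eq:J}
  J(x) \triangleq E_x \log\left( \frac{a_1}{s_1}\, e^{-Y^2/s_1} + \frac{a_2}{s_2}\, e^{-Y^2/s_2} \right), \qquad x \geq 0.
\end{equation}
The results are expressed in terms of the positive parameters
\begin{equation}
  \label{eq:param}
  \beta \triangleq \frac{a_2 s_1}{a_1 s_2}, \qquad \nu \triangleq \frac{s_1 s_2}{s\,(s_2-s_1)}, \qquad \mu \triangleq \frac{s_1}{s_2-s_1}.
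\end{equation}
Only $\nu$ depends on $x$. It equals $\mu+1$ at $x = x_1$ and $\mu$ at $x = x_2$. The setting of~\cite{kmo} is $x_1=0$, and the parameter called $\alpha$ there is $1/\nu$.

Let $F = {}_2F_1$ be the Gauss hypergeometric function, that is, the hypergeometric series continued analytically to $\mathbb{C}\setminus[1,\infty)$~\cite[\S 15.2]{dlmf}. For $z>0$ and real $b \notin \{0,-1,-2,\ldots\}$, we abbreviate
\begin{equation}
  \label{eq:Phi}
  \Phi_b(z) \triangleq \frac{z^b}{b}\, F(1,b;b+1;-z).
\end{equation}
This function is a geometric series integrated term by term (Lemma~\ref{lemma:Phi} in the appendix):
\begin{equation}
  \label{eq:series}
  \Phi_b(z) = \sum_{k=0}^\infty \frac{(-1)^k z^{b+k}}{b+k} \quad (0<z\leq 1), \qquad \Phi_b'(z) = \frac{z^{b-1}}{1+z} \quad (z>0).
\end{equation}
When $b>0$ it tends to zero as $z \to 0$, so that
\begin{equation}
  \label{eq:integral}
  \Phi_b(z) = \int_0^z \frac{t^{b-1}}{1+t}\,\ud t \qquad (b,z>0).
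\end{equation}

\subsection{Expressions for $J(x)$}

\begin{theorem}
\label{th:J}
For every two-point input as above and every $x \geq 0$, the following hold.
\begin{enumerate}
\item[\textup{I.}] If $\nu$ is an integer $n$, then
\begin{equation}
  \label{eq:JI}
  J(x) = -\frac{s}{s_2} + \log\frac{a_2}{s_2} + \big(1-(-\beta)^n\big)\log(1+\beta^{-1}) - \sum_{k=1}^n \frac{(-\beta)^{n-k}}{k}.
\end{equation}
\item[\textup{II.}] If $\nu$ is not an integer, then
\begin{equation}
  \label{eq:JII}
  J(x) = -\frac{s}{s_1} + \log\frac{a_1}{s_1} + \log(1+\beta) - \frac{\beta}{1-\nu}\,F(1,1-\nu;2-\nu;-\beta) + \frac{\pi\beta^\nu}{\sin\pi\nu}.
\end{equation}
At integer $\nu$, this holds with the sum of the last two terms replaced by its limit.
\item[\textup{III.}] For every $\nu$,
\begin{equation}
  \label{eq:JIII}
  J(x) = -\frac{s}{s_2} + \log\frac{a_2}{s_2} + \log(1+\beta^{-1}) - \frac{\beta^{-1}}{1+\nu}\,F(1,1+\nu;2+\nu;-\beta^{-1}).
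\end{equation}
\end{enumerate}
\end{theorem}

To prove the theorem, consider the posterior odds of $x_1$ against $x_2$,
\begin{equation}
  Z \triangleq \frac{a_1 f_{Y|X}(Y|x_1)}{a_2 f_{Y|X}(Y|x_2)} = \beta^{-1} e^{-Y^2/(\nu s)}.
\end{equation}
Since $\Pr_x(Y^2 \geq t) = e^{-t/s}$, we have $\Pr_x(Z \leq z) = \min\{1,(\beta z)^\nu\}$ for $z>0$. Now take expectations in
\[
  \log(1+Z) = \int_0^Z \frac{\ud z}{1+z}, \qquad \log(1+Z^{-1}) = \int_Z^\infty \frac{\ud z}{z(1+z)}.
\]
The integrands are positive, so Tonelli's theorem and~(\ref{eq:integral}) give
\begin{align}
  \label{eq:Kplus}
  E_x\log(1+Z) &= \int_0^{1/\beta} \frac{1-(\beta z)^\nu}{1+z}\,\ud z = \log(1+\beta^{-1}) - \beta^\nu\,\Phi_{\nu+1}(\beta^{-1}), \\
  \label{eq:Kminus}
  E_x\log(1+Z^{-1}) &= \int_0^\infty \frac{\min\{1,(\beta z)^\nu\}}{z(1+z)}\,\ud z = \log(1+\beta) + \beta^\nu\,\Phi_{\nu}(\beta^{-1}).
\end{align}
Factoring either summand out of the logarithm in~(\ref{eq:J}), we also have
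\begin{align}
  \label{eq:Jplus}
  J(x) &= -\frac{s}{s_2} + \log\frac{a_2}{s_2} + E_x\log(1+Z) \\
  \label{eq:Jminus}
       &= -\frac{s}{s_1} + \log\frac{a_1}{s_1} + E_x\log(1+Z^{-1}).
\end{align}
This evaluates $J(x)$ for all $\beta,\nu>0$. The three cases differ only in how $\Phi$ is written.

\subsubsection{Case I: Integer $\nu$}

By~(\ref{eq:integral}), integrating the finite geometric sum $\frac{(-t)^n}{1+t} = \frac{1}{1+t} - \sum_{k=1}^{n}(-t)^{k-1}$ over $[0,z]$ gives
\[
  (-1)^n\,\Phi_{n+1}(z) = \log(1+z) + \sum_{k=1}^n \frac{(-z)^k}{k}.
\]
With $z=\beta^{-1}$, equations~(\ref{eq:Kplus}) and~(\ref{eq:Jplus}) become~(\ref{eq:JI}).

\subsubsection{Case II: Noninteger $\nu$}

We claim that
\begin{equation}
  \label{eq:reflect}
  \Phi_\nu(\beta^{-1}) + \Phi_{1-\nu}(\beta) = \frac{\pi}{\sin\pi\nu} \qquad \text{for all } \beta>0.
\end{equation}
By~(\ref{eq:series}), the derivative of the left side with respect to $\beta$ is $-\frac{\beta^{-\nu}}{1+\beta} + \frac{\beta^{-\nu}}{1+\beta} = 0$, and its value at $\beta=1$ is
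\[
  \sum_{k=0}^\infty \frac{(-1)^k}{\nu+k} + \sum_{k=1}^\infty \frac{(-1)^k}{\nu-k} = \frac{\pi}{\sin\pi\nu}.
\]
The last equality is Euler's partial fraction expansion of the cosecant~\cite[4.22.5]{dlmf}, that is, the Fourier series of $\cos\nu\theta$ on $[-\pi,\pi]$ evaluated at $\theta=0$. This proves the claim.

Substituting~(\ref{eq:reflect}) into~(\ref{eq:Kminus}) and~(\ref{eq:Jminus}) gives~(\ref{eq:JII}). The last two terms of~(\ref{eq:JII}) add up to $\beta^\nu\Phi_\nu(\beta^{-1})$, which is continuous in $\nu>0$ by~(\ref{eq:integral}). The assertion about integer $\nu$ follows.

\subsubsection{Case III: Arbitrary $\nu$}

By the definition~(\ref{eq:Phi}), equations~(\ref{eq:Kplus}) and~(\ref{eq:Jplus}) together are~(\ref{eq:JIII}). This completes the proof of Theorem~\ref{th:J}. \qed

\medskip
For $x_1=0$, Theorem~\ref{th:J} gives Cases I--III of~\cite[Sec.~3.1]{kmo}, including their extension to all $\beta>0$.\footnote{In Case I, the arXiv version of~\cite{kmo} prints the coefficient of $\log(1+\beta^{-1})$ as $1-(-\beta)^{-n}$. The sign of the exponent is a misprint: for $n=1$, direct integration gives $E_x\log(1+Z) = \int_0^1\log(1+u/\beta)\,\ud u = (1+\beta)\log(1+\beta^{-1})-1$.} The continuation formula at the end of that section is~(\ref{eq:reflect}) combined with $\Phi_\nu(z)+\Phi_{\nu+1}(z) = z^\nu/\nu$, which is immediate from~(\ref{eq:integral}). The link with the incomplete beta function is also visible in~(\ref{eq:integral}): the substitution $t=p/(1-p)$ gives $\Phi_b(z) = B_{z/(1+z)}(b,1-b)$ for $b>0$.

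\subsection{Expressions for $I(X;Y)$}

By the definition of mutual information,
\begin{equation}
  I(X;Y) = \sum_{k=1}^2 a_k\, E_{x_k}\log\frac{f_{Y|X}(Y|x_k)}{f_Y(Y)} = -1 - \sum_{k=1}^2 a_k\big(\log s_k + J(x_k)\big),
\end{equation}
where $f_Y$ is the output density. Inserting any applicable case of Theorem~\ref{th:J} for each of $J(x_1)$ and $J(x_2)$ yields all the expressions described in~\cite[Sec.~3.2]{kmo}. It is quicker, however, to bypass $J(x)$. Let $H(X) = -a_1\log a_1 - a_2\log a_2$.

\begin{theorem}
\label{th:I}
For every two-point input as above,
\begin{equation}
  \label{eq:I}
  I(X;Y) = H(X) - a_1\log(1+\beta) - a_2\log(1+\beta^{-1}) + R,
\end{equation}
where
\begin{equation}
  \label{eq:R1}
  R = \frac{a_1}{\mu(1+\mu)}\,F(1,1+\mu;2+\mu;-\beta^{-1}).
\end{equation}
For noninteger $\mu$, and as a limit for integer $\mu$, we also have
\begin{equation}
  \label{eq:R2}
  R = \frac{a_1}{\mu}\,F(1,1+\mu;2+\mu;-\beta^{-1}) - \frac{a_2}{1+\mu}\,F(1,-\mu;1-\mu;-\beta) + \frac{a_1\pi\beta^{1+\mu}}{\sin\pi\mu}.
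\end{equation}
\end{theorem}

\begin{proof}
The posterior probabilities of $x_1$ and $x_2$ are $1/(1+Z^{-1})$ and $1/(1+Z)$. Hence
\begin{equation}
  \label{eq:equiv}
  H(X) - I(X;Y) = H(X|Y) = a_1 E_{x_1}\log(1+Z^{-1}) + a_2 E_{x_2}\log(1+Z).
\end{equation}
Apply~(\ref{eq:Kminus}) with $\nu=\mu+1$ and~(\ref{eq:Kplus}) with $\nu=\mu$. The same function $\Phi_{\mu+1}$ appears in both, and we obtain~(\ref{eq:I}) with
\begin{equation}
  \label{eq:R0}
  R = a_2\,\beta^{\mu}\,\Phi_{\mu+1}(\beta^{-1}) - a_1\,\beta^{\mu+1}\,\Phi_{\mu+1}(\beta^{-1}).
\end{equation}
Since $a_1\beta = a_2\mu/(1+\mu)$, this is~(\ref{eq:R1}). Rewriting the second term of~(\ref{eq:R0}) by~(\ref{eq:reflect}) with $\nu=\mu+1$ gives~(\ref{eq:R2}). The limit statement follows from the continuity of~(\ref{eq:R0}).
\end{proof}

For $x_1=0$ we have $\mu=\sigma^2/x_2^2$. Then~(\ref{eq:I}) with~(\ref{eq:R2}) is the expression displayed in~\cite[Sec.~3.2]{kmo}, and~(\ref{eq:I}) with~(\ref{eq:R1}) is equivalent to~\cite[Eq.~(11)]{rezki}. The proof of~(\ref{eq:R1}) used only~(\ref{eq:Kplus}), (\ref{eq:Kminus}), and~(\ref{eq:equiv}).

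The limit $I(X;Y) \to H(X)$ as $x_2\to\infty$, with $x_1$, $a_2$, and $\sigma^2$ fixed, can be read off the same integrals. For $0<z\leq 1/\beta$, use $(\beta z)^{\mu+1} \leq \beta z$ in~(\ref{eq:Kminus}), and use $1-(\beta z)^\mu \leq -\mu\log(\beta z)$ and $1+z \geq 2\sqrt z$ in~(\ref{eq:Kplus}). This gives
\[
  0 \leq H(X|Y) \leq a_1\big[\log(1+\beta) + \beta\log(1+\beta^{-1})\big] + \frac{2a_2\mu}{\sqrt\beta}.
\]
The right side tends to zero, because $\mu\to0$ and $\beta/\mu \to a_2/a_1$.

\section{Application to Capacity Calculations}
\label{sec:cap}

Let $C(\SNR)$ be the capacity under the constraint $E[X^2]\leq P$, where $\SNR = P/\sigma^2 > 0$. As in~\cite{abou-faycal,kmo}, choose $x_1=0$ and $x_2^2=P/a_2$. Then
\begin{equation}
  \mu = \frac{a_2}{\SNR}, \qquad \beta = \frac{a_2^2}{(1-a_2)(a_2+\SNR)},
\end{equation}
and Theorem~\ref{th:I} gives the mutual information as an explicit smooth function $I_{a_2}(\SNR)$ of $a_2\in(0,1)$. This function is positive, since $X$ and $Y$ are dependent. It tends to zero at both endpoints, since it is at most $H(X)$. Its maximum $I^*(\SNR)$ is therefore attained at a root of
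\begin{equation}
  \label{eq:root}
  \frac{\partial I_{a_2}(\SNR)}{\partial a_2} = 0.
\end{equation}
The left side of~(\ref{eq:root}) is obtained in closed form from~(\ref{eq:I}) and~(\ref{eq:R0}) by the chain rule, using the derivative in~(\ref{eq:series}) and
\[
  \frac{\partial\Phi_b(z)}{\partial b} = \int_0^z \frac{t^{b-1}\log t}{1+t}\,\ud t = \Phi_b(z)\log z - \frac{z^b}{b^2}\,{}_3F_2(1,b,b;b+1,b+1;-z) \qquad (b,z>0).
\]
For $z<1$ the last expression comes from differentiating the series in~(\ref{eq:series}) with respect to $b$. It extends to all $z>0$ because it and the integral are both analytic in $z$.

At every SNR we have $C(\SNR) \geq I^*(\SNR)$, with equality whenever an input of the above form achieves capacity. On the basis of the computations in~\cite{abou-faycal}, it is reported in~\cite{kmo} that equality holds up to about $0$~dB and that the gap is below $0.02$ nats up to $10$~dB. These thresholds, like the uniqueness of the root of~(\ref{eq:root}), are numerical observations in~\cite{kmo}, and we do not prove them here.

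\section{Conclusions}
\label{sec:concl}

When the input magnitude of the memoryless noncoherent Rayleigh-fading channel takes two values, the posterior odds follow a power law whose exponents under the two inputs differ by one. This reduces the mutual information to a single value of a primitive of $z^{\mu}/(1+z)$. The closed-form expressions of~\cite{kmo} follow by writing such a primitive as a hypergeometric function, by reflecting it, or, for integer exponents, by summing a finite geometric series.

\appendix

\section*{Appendix}

Here we verify~(\ref{eq:series}).

\begin{lemma}
\label{lemma:Phi}
Both identities in~\textup{(\ref{eq:series})} hold for every real $b \notin \{0,-1,-2,\ldots\}$.
\end{lemma}

\begin{proof}
Write $(b)_k = b(b+1)\cdots(b+k-1)$. The $k$th Taylor coefficient of $F(1,b;b+1;\cdot)$ is $(b)_k/(b+1)_k = b/(b+k)$. This gives the series for $0<z<1$. At $z=1$ the series converges by the alternating series test, so it equals $\Phi_b(1)$ by Abel's theorem. For $0<z<1$, termwise differentiation gives $\Phi_b'(z) = z^{b-1}\sum_{k\geq0}(-z)^k = z^{b-1}/(1+z)$. Both $\Phi_b'(z)$ and $z^{b-1}/(1+z)$ are analytic on $(0,\infty)$, so they agree there.
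\end{proof}

\end{document}
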